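\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Generalized Separable NMF with $k$ Missing Anchors:\\
An Efficient Randomized $\ell_1$ Approximation Scheme,\\ and Hardness for $k=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) writes a nonnegative matrix $M$ as a sum of $r$ nonnegative rank-one factors. The generalized separable model of Pan and Gillis assumes that every factor has an anchor: its column vector is a column of $M$, or its row vector is a row of $M$. In this paper, we let $k$ of the $r$ factors have no anchor of either kind. For such a matrix, we compute an NMF with at most $r$ factors and relative entrywise $\ell_1$ error at most $\eps$, in expected time $2^{\poly(k/\eps)}$ times a polynomial in the size of $M$. If $k\le c\,\eps^7r/\log(2r/\eps)$ for a small constant $c$, the dependence on $k$ is only quasi-polynomial. The anchors are not given, nothing is assumed about rank or conditioning, and small entrywise relative noise is allowed. The algorithm does not identify the anchors. It repeatedly rescales $M$ using solutions of a linear program, until mutual information forces one of these solutions to be easy to round. We also show that a single missing anchor has a real cost. For $k=1$, even if all anchors are given and $M$ has rank $r$, exact factorization is $\exists\mathbb{R}$-complete, and there is no fully polynomial approximation scheme unless $\mathrm{NP}=\mathrm{RP}$.
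\end{abstract}

\section{Introduction}

Let $M\in\mathbb{R}^{m\times n}_+$. A nonnegative matrix factorization (NMF) with $r$ factors approximates $M$ by $WH=\sum_{l=1}^rW(:,l)H(l,:)$, where $W,H\ge0$. In topic modeling, the rows of $M$ are words, its columns are documents, and the factors are topics. Computing an NMF is NP-hard~\cite{Vav}. Arora, Ge, Kannan and Moitra~\cite{AGKM} isolated two tractable cases: $r$ is a constant, or $M$ is separable, meaning that every column of $W$ occurs in $M$.

Separability asks for a pure document for every topic or, after transposition, an anchor word for every topic. Pan and Gillis~\cite{PG} observed that the choice can be made topic by topic. Their generalized separable (GS) matrices have the form
\[
M=M(:,\K_1)P_1+P_2M(\K_2,:),\qquad P_1,P_2\ge0 .
\]
We call the columns in $\K_1$ and the rows in $\K_2$ \emph{anchors}. Pan and Gillis proposed a convex model based on the equation $M=MX+YM$, and they left open the design of algorithms with guarantees.

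The GS assumption still concerns every topic. A background topic that has no document and no word of its own already violates it. This paper asks what happens to the complexity of NMF when some factors have no anchor on either side.

\begin{defn}\label{def}
A matrix $M\in\mathbb{R}^{m\times n}_+$ is \emph{$(s,k)$-GS with tolerance $\eta$} if there are index sets with $|\K_1|+|\K_2|\le s$ and nonnegative matrices $P_1,P_2,W,H$, where $W$ has $k$ columns, such that, entrywise,
\begin{equation}\label{eq:def}
(1-\eta)M\;\le\;M(:,\K_1)P_1+P_2M(\K_2,:)+WH\;\le\;M .
\end{equation}
We write $r=s+k$ and call $k$ the number of \emph{missing anchors}.
\end{defn}

For $\eta=0$, the case $k=0$ contains the GS matrices of~\cite{PG}, and the case $s=0$ is unrestricted NMF. We do not require $P_1$ and $P_2$ to contain identity submatrices.

Throughout, $\|A\|$ is the sum of the absolute values of the entries of a matrix or vector, $\one$ is the all-ones vector, and $e_i$ is a unit vector. The diagonal matrix with diagonal $a$ is $D_a$. A \emph{factor} is a nonnegative matrix of rank at most one. Inputs are rational, and $\langle M\rangle$ is the bit size of $M$.

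\subsection{Related problems}

\emph{Few factors.} Exact NMF can be solved in time $(mn)^{O(r^2)}$ for fixed $r$~\cite{AGKM,Moi}. The paper~\cite{AGKM} also gives an approximation algorithm in the Frobenius norm whose cost is exponential in a polynomial of $r$. In our bounds, the exponential dependence is on $k$ instead of $r$.

\emph{Separability and its relaxations.} Linear programs for separable NMF were analyzed in~\cite{BRRT,GL}, and a convex model for smooth separable NMF was analyzed in~\cite{PLNG}. These results need every factor to be anchored on the same side. Other relaxations impose geometric conditions on the factors, such as subset separability~\cite{GZ} or sufficient scattering~\cite{BGS}. Partial identifiability~\cite{GR} gives conditions under which individual factors are unique. These works aim at recovering the true factors, which we do not attempt. We know of no published algorithmic guarantee for anchors on both sides when some anchors are missing.

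\emph{Hardness.} Exact NMF is NP-hard when the number of factors equals the rank~\cite{Vav}. The nonnegative rank is complete for the existential theory of the reals, $\exists\mathbb{R}$~\cite{Shi}, and optimal factors can be irrational~\cite{CKMSW}. The point of our hardness result is that one unanchored factor suffices.

\emph{Tools.} Our linear program extends the model of~\cite{PG}. Its rounding combines the filtering of Lin and Vitter~\cite{LV} with the usual threshold rounding for bipartite vertex cover. The unanchored factors are handled by multiplicative weights~\cite{AHK} with sampled columns, in the spirit of the methods of~\cite{LMM,BH} for bilinear problems. We then sample mixture components, an idea that goes back to Wyner~\cite{Wyn}. The main new ingredient is the rescaling process of Section~\ref{sec:algo} and its analysis.

\subsection{Outline and contribution of the paper}

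Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $s,k\ge0$ be integers with $r=s+k\ge1$, let $0<\eps\le1/2$, and put
\[
\Lambda=\lceil\log_2(2r/\eps)\rceil,\qquad K=(k+1)\Lambda/\eps .
\]
Suppose that $M$ is $(s,k)$-GS with tolerance $c\,\eps^5/\Lambda$. Given only $M,s,k,\eps$, a randomized algorithm computes $W,H\ge0$ with $\|M-WH\|\le\eps\|M\|$ and any one of the following guarantees.
\begin{itemize}
\item[(a)] There are at most $s+O(k\Lambda/\eps^6)$ factors, and the expected time is $K^{O(\eps^{-2}\log K)}\poly(\langle M\rangle)$.
\item[(b)] If $k\le c\,\eps^7r/\Lambda$, there are at most $r$ factors, with the same time bound.
\item[(c)] If $k\ge1$, there are at most $r$ factors, and the expected time is $2^{\poly(k/\eps)}\poly(\langle M\rangle)$.
\end{itemize}
For $k=0$, the time in (b) is $\poly(\langle M\rangle,1/\eps)$.
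\end{theorem}

For fixed $\eps$, part (b) allows a fraction of order $1/\log r$ of the anchors to be missing. Its running time is then at most quasi-polynomial, and it is polynomial when $k\le2^{\sqrt{\log(mn)}}$. The computed factors need not be anchored, and they need not be close to those in~\eqref{eq:def}.

The second result shows that the type of guarantee in (c) cannot be improved.

\begin{theorem}\label{thm:hard}
Let a nonnegative matrix $M$ of rank $r$ be given together with sets $\K_1,\K_2$ such that $|\K_1|+|\K_2|=r-1$. Consider the statement
\begin{equation}\label{eq:one}
M=M(:,\K_1)P_1+P_2M(\K_2,:)+wh^T\quad\text{for some }P_1,P_2,w,h\ge0 .
\end{equation}
\begin{itemize}
\item[(a)] Deciding~\eqref{eq:one} is $\exists\mathbb{R}$-complete. It remains $\exists\mathbb{R}$-hard under the promise that, if~\eqref{eq:one} fails, $M$ has no exact NMF with $r$ factors.
\item[(b)] For some constant $C$, and for matrices with entries in $\{0,\dots,7\}$, it is NP-hard to distinguish~\eqref{eq:one} from the case where every NMF with $r$ factors has $\|M-WH\|>(mn)^{-C}\|M\|$.
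\end{itemize}
\end{theorem}

An anchored factor can always be counted as unanchored, and the error of an output can be checked. So, for each fixed $k\ge1$, the time in Theorem~\ref{thm:main}(c) cannot be made polynomial in $1/\eps$ unless $\mathrm{NP}=\mathrm{RP}$.

Section~\ref{sec:prop} collects properties of $(s,k)$-GS matrices. Section~\ref{sec:model} introduces the linear program and explains how to solve and round it. Section~\ref{sec:algo} proves Theorem~\ref{thm:main}, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{Properties of GS Matrices with Missing Anchors}\label{sec:prop}

\begin{property}[Scaling and noise]\label{p:scale}
Let $M$ be $(s,k)$-GS with tolerance $\eta$. Then so is $D_aMD_b$, for all positive vectors $a,b$. If $\eta=0$ and $M\le\tilde M\le(1+\theta)M$, then $\tilde M$ is $(s,k)$-GS with tolerance $2\theta$.
\end{property}
\begin{proof}
For the first claim, multiply~\eqref{eq:def} by $D_a$ and $D_b$, and absorb the scalings of the anchors into $P_1$ and $P_2$, as in~\cite{PG}. For the second, use the anchors of $\tilde M$ and divide $P_1,P_2$ by $1+\theta$. The resulting sum lies between $M/(1+\theta)\ge(1-2\theta)\tilde M$ and $M\le\tilde M$.
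\end{proof}

\paragraph{Standing assumptions.} Until the end of Section~\ref{sec:algo}, $1/\eps$ is an integer at least $10$, and we prove error bounds $O(\eps)$ with absolute constants. Theorem~\ref{thm:main} then follows by dividing $\eps$ by a constant. Set
\begin{equation}\label{eq:par}
T=\Lambda/\eps^4,\qquad \delta=\eps/T,\qquad \tau=T/\delta,\qquad \kappa=1+\delta+\delta^2 .
\end{equation}
We delete zero rows and columns, normalize $\|M\|=1$, and assume that $M$ is $(s,k)$-GS with tolerance $\delta$. We may assume $r\le\min(m,n)$, since otherwise a trivial factorization works. A matrix $P$ is \emph{admissible} if $P=D_aMD_b$ with $a,b>0$ and $\|P\|\le1$.

For a nonnegative vector $v$ and a nonnegative matrix $A$, define
\[
\Hh(v)=\sum_iv_i\log\frac{\|v\|}{v_i},\qquad \Phi(A)=\Hh(A\one)-\sum_j\Hh(A(:,j)).
\]
Thus $\Phi(A)$ is $\|A\|$ times the mutual information between the row and column index under the distribution $A/\|A\|$. It is nonnegative, homogeneous, and invariant under transposition. It does not increase when $A$ is multiplied by a column-stochastic matrix on the left or a row-stochastic matrix on the right. For these facts, and for Pinsker's inequality $\KL(u\|v)\ge\frac12\|u-v\|^2$, see~\cite{CT}.

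The next property bounds the information lost when mass is removed. The bound does not involve $m$ or $n$.

\begin{property}[Bounded information]\label{p:info}
Let $P$ be admissible, $0\le B\le P$ and $b=\|B\|$. Then
\[
\Phi(P)\le\Phi(P-B)+\psi(b),\qquad\text{where }\psi(b)=b\log(4er/b^3)\text{ and }\psi(0)=0 .
\]
\end{property}
\begin{proof}
Assume $b>0$, and let $p=P\one$ and $q=P^T\one$. By Property~\ref{p:scale}, there is a matrix $L$ of rank at most $r$ with $P/2\le L\le P$. Its row and column sums are bounded by $p$ and $q$. By the Cauchy--Schwarz inequality, $D_p^{-1/2}LD_q^{-1/2}$ therefore has spectral norm at most $1$, so its squared Frobenius norm is at most $r$. Since $B\le2L$, we get $\sum_{ij}B_{ij}^2/(p_iq_j)\le4r$.

Mutual information is the smallest divergence to a product distribution. Comparing with $pq^T/\|P\|^2$ and applying Jensen's inequality gives
\[
\Phi(B)\le\sum_{ij}B_{ij}\log\frac{B_{ij}\|P\|^2}{b\,p_iq_j}\le b\log\frac{4r}{b^2}.
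\]
Let $Z$ indicate whether a sample from $P$ comes from $B$ or from $P-B$. The inequality $I(i;j)\le I(i;j\mid Z)+H(Z)$ reads
\[
\Phi(P)\le\Phi(P-B)+\Phi(B)+\Hh(\|P\|-b,\,b).
\]
The last term is at most $b\log(e/b)$.
\end{proof}

\begin{property}[Removing light factors]\label{p:drop}
If $L$ is a sum of at most $(1+\eps)r'$ factors, where $r'$ is an integer, then at most $r'$ of them sum to a matrix $L'$ with $\|L-L'\|\le\eps\|L\|$.
\end{property}
\begin{proof}
Keep the $r'$ factors of largest norm. The others are the lightest ones, and they form at most a fraction $\eps$ of all the factors.
\end{proof}

\section{Convex Optimization Model}\label{sec:model}

\subsection{The model}

Let $P$ be admissible, and let $\U$ be a finite list of probability vectors in $\mathbb{R}^m$, which we call the dictionary. Its elements are candidates for the unanchored columns of $W$. The variables are
\[
x\in[0,1]^n,\quad y\in[0,1]^m,\quad X\in\mathbb{R}_+^{n\times n},\quad Y\in\mathbb{R}_+^{m\times m},\quad z_u\ge0,\quad Z_u\in\mathbb{R}_+^{m\times n}\quad(u\in\U).
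\]
Writing $R=\sum_uZ_u$, we consider the linear program
\begin{align}
\min\quad&\sum_{u\in\U}\Big(\|Z_u-u\one^TZ_u\|-4\eps\|Z_u\|\Big)\label{eq:obj}\\
\text{such that}\quad&(1-\delta)P\le PX+YP+R\le P,\label{eq:fit}\\
&X_{jl}\,P(:,j)\le x_j\,P(:,l),\quad Y_{i'i}\,P(i,:)\le y_i\,P(i',:)\quad\text{for all }j,l,i,i',\label{eq:dom}\\
&Z_u\le z_uP\quad\text{for all }u,\qquad \|x\|+\|y\|\le s,\qquad\textstyle\sum_uz_u\le k.\label{eq:bud}
\end{align}
The vectors $x$ and $y$ play the role of the diagonals of $X$ and $Y$ in~\cite{PG}, and~\eqref{eq:dom} is an entrywise version of the constraints used there. The objective measures the distance from $Z_u$ to the factor $u\one^TZ_u$. We call a feasible point \emph{accurate} if its objective value is at most $\delta$.

The model is feasible when $\U$ is nonempty or $k=0$. Indeed, take a decomposition~\eqref{eq:def} of $P$, and write its last term as $\sum_{l=1}^kw_lh_l^T$ with probability vectors $w_l$. Let $x,y$ be the indicator vectors of $\K_1,\K_2$. Let $X(\K_1,:)=P_1$ and $Y(:,\K_2)=P_2$, with zeros elsewhere. For \emph{any} choice of $u_1,\dots,u_k\in\U$, put
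\begin{equation}\label{eq:plant}
z_u=\#\{l:u_l=u\},\qquad Z_u=\sum_{l:\,u_l=u}w_lh_l^T .
\end{equation}
Every rank-one term of the decomposition is at most $P$, so \eqref{eq:fit}--\eqref{eq:bud} hold.

\subsection{Growing the dictionary}

Let $u_0=P\one/\|P\|$. A \emph{random column} is an index $j$ drawn with probability $\|P(:,j)\|/\|P\|$. For a probability vector $u$ and $a\in[-1,1]^m$, round the entries of $a$ towards zero to multiples of $\eps$, and call the result $\hat a$. The \emph{update} $u[a]$ is the probability vector proportional to $(u_i(1+\eps\hat a_i))_i$.

\begin{lemma}\label{l:mw}
Let $w_1,\dots,w_k$ be probability vectors, and let $h_l\ge0$ satisfy $w_lh_l^T\le P$. Call an update $u[a]$ \emph{useful for $l$} if $(w_l-u)^Ta>4\eps$. Suppose that each $u_l$ was obtained from $u_0$ by updates useful for $l$. Suppose also that $N_1,\dots,N_k\in[-1,1]^{m\times n}$ satisfy
\begin{equation}\label{eq:wit}
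\sum_{l=1}^k\sum_{j=1}^nh_l(j)\Big((w_l-u_l)^TN_l(:,j)-4\eps\Big)>\gamma
\end{equation}
for some $\gamma\in(0,1]$. Put $D=\eps^{-2}\lceil\log_2(2k/\gamma)\rceil$. Then there is an index $l$ such that $u_l$ has received fewer than $D$ updates and, for a random column $j$, the update $u_l[N_l(:,j)]$ is useful for $l$ with probability at least $\gamma/(2k)$.
\end{lemma}
\begin{proof}
Choose $l$ whose inner sum in~\eqref{eq:wit} exceeds $\gamma/k$. Each bracket is at most $2$, so the columns that give a useful update have total $h_l$-weight greater than $\gamma/(2k)$. Since $h_l(j)\le\|P(:,j)\|$ and $\|P\|\le1$, the probability bound follows.

In particular, $\|h_l\|>\gamma/(2k)$. From $\|h_l\|w_l\le P\one\le u_0$ we get $\KL(w_l\|u_0)<\log(2k/\gamma)$. A useful update has $(w_l-u)^T\hat a>2\eps$. Using $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, we obtain
\[
\KL(w_l\|u)-\KL(w_l\|u[a])=\sum_iw_l(i)\log(1+\eps\hat a_i)-\log(1+\eps u^T\hat a)\ge\eps(w_l-u)^T\hat a-\eps^2>\eps^2 .
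\]
The divergence is nonnegative, so $u_l$ has received fewer than $D$ updates.
\end{proof}

\begin{lemma}\label{l:solve}
Given an admissible $P$, a dictionary and an accurate point can be computed in expected time $K^{O(\eps^{-2}\log K)}\poly(\langle P\rangle)$. For $k=0$, the time is $\poly(\langle P\rangle,1/\eps)$.
\end{lemma}
\begin{proof}
For $k=0$, use the empty dictionary. For $k\ge1$, let $D$ be as in Lemma~\ref{l:mw} with $\gamma=\delta$, and start from $\U=(u_0)$, where $u_0$ has depth $0$.

In each round, solve the model, and stop if its value is at most $\delta$. Otherwise, linear programming duality provides matrices $N_u\in[-1,1]^{m\times n}$ such that
\begin{equation}\label{eq:dual}
\sum_u\Big(\langle N_u,\,Z_u-u\one^TZ_u\rangle-4\eps\|Z_u\|\Big)>\delta\quad\text{at every feasible point}.
\end{equation}
Draw one random column $j$. For every current $u\in\U$ of depth less than $D$, append the child $u[N_u(:,j)]$, whose depth is one greater. If the procedure has not stopped after $\rho=4k^2D/\delta$ such extensions, restart it.

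For the analysis, keep pointers $u_1,\dots,u_k$ into $\U$, all initially at $u_0$. Substituting~\eqref{eq:plant} into~\eqref{eq:dual} gives~\eqref{eq:wit} with $N_l=N_{u_l}$. Take the index $l$ given by Lemma~\ref{l:mw}. If the new child of $u_l$ is a useful update, move the pointer to that child.

Each extension thus moves a pointer with probability at least $\delta/(2k)$, and at most $kD$ moves are possible. Without restarts, the expected number of extensions would be at most $2k^2D/\delta$. By Markov's inequality, a run succeeds with probability at least $1/2$.

During a run, $|\U|\le\sum_{d\le D}\binom{\rho}{d}\le(\rho+1)^D$. This is $K^{O(\eps^{-2}\log K)}$, because $k/\delta\le K^5$. The elements of $\U$ have bit size $\poly(\langle P\rangle,D)$, because the update vectors are rounded.
\end{proof}

\subsection{Rounding a solution}

Fix a feasible point, and define
\begin{equation}\label{eq:ab}
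\alpha=(I+\delta Y)^T\one,\qquad\beta=(I+\delta X)\one .
\end{equation}
All entries of these vectors are at least $1$. Let $d_c(j,l)$ be the $\ell_1$ distance between columns $j$ and $l$ of $D_\alpha P$, after each has been normalized to sum to one. Define $d_r(i,i')$ in the same way from the rows of $PD_\beta$. Put
\[
\Delta_c=\sum_{j,l}X_{jl}\|P(:,j)\|\,d_c(j,l)^2,\qquad
\Delta_r=\sum_{i,i'}Y_{i'i}\|P(i,:)\|\,d_r(i,i')^2,\qquad
\Delta=\Delta_c+\Delta_r+\|R\| .
\]
If $\Delta$ is small, the solution mostly represents columns by nearly parallel columns, and rows by nearly parallel rows. Such a solution can be rounded.

\begin{lemma}\label{l:round}
From a feasible point, one can compute in polynomial time a sum $L$ of at most $(1+\eps)s$ factors with
\[
\|P-L\|\le8\eps+2\Delta/\eps^3+2\delta/\eps .
\]
\end{lemma}
\begin{proof}
Let
\[
\lambda_l=\sum_{j:\,d_c(j,l)\le\eps}x_j,\qquad\mu_i=\sum_{i':\,d_r(i,i')\le\eps}y_{i'} .
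\]
By~\eqref{eq:dom},
\[
(PX)_{il}\le\lambda_lP_{il}+\sum_{j:\,d_c(j,l)>\eps}P_{ij}X_{jl}.
\]
Summed over $i$ and $l$, the last term is at most $\Delta_c/\eps^2$. The same argument applies to $YP$. The lower bound in~\eqref{eq:fit} now gives
\begin{equation}\label{eq:cover}
\Gamma:=\sum_{i,l}P_{il}\max(0,\,1-\lambda_l-\mu_i)\le\Delta/\eps^2+\delta .
\end{equation}

Scan the columns in order of nonincreasing $\lambda_l$. Declare a column a \emph{center} if its distance from all earlier centers exceeds $2\eps$. Each column $l$ then has a center $l'$ with $d_c(l,l')\le2\eps$ and $\lambda_{l'}\ge\lambda_l$. The balls of radius $\eps$ around the centers are disjoint, so the values $\lambda_{l'}$ of the centers sum to at most $\|x\|$. Choose row centers in the same way, using $\mu$ and $d_r$.

For $\theta$ uniform in $(0,1)$, let $J_\theta=\{l:\lambda_l\ge\theta\}$ and $I_\theta=\{i:\mu_i\ge1-\theta\}$. The expected number of centers in these two sets is at most $\|x\|+\|y\|\le s$. This number is therefore at most $(1+\eps)s$ with probability at least $\eps/2$. Call an entry $(i,l)$ uncovered if $i\notin I_\theta$ and $l\notin J_\theta$. The expected mass of $P$ on uncovered entries is $\Gamma$. Hence some $\theta$ gives at most $(1+\eps)s$ centers and uncovered mass at most $2\Gamma/\eps$. Only $O(m+n)$ thresholds need to be tried.

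Let $c_l$ denote column $l$ of $D_\alpha P$. Replace each column $l\in J_\theta$ of $P$ by $(\|c_l\|/\|c_{l'}\|)P(:,l')$, where $l'\in J_\theta$ is its center. Since $\alpha\ge\one$, the error in this column is at most $2\eps\|c_l\|$. Moreover,
\[
\sum_l\|c_l\|=\|(I+\delta Y)P\|\le1+\delta,
\]
so the total error is at most $4\eps$. On the columns outside $J_\theta$, replace each row in $I_\theta$ by the corresponding multiple of its center, at a further cost of at most $4\eps$. Set the uncovered entries to zero. The result uses one factor per center, and~\eqref{eq:cover} gives the error bound.
\end{proof}

\section{Rescaling Algorithm}\label{sec:algo}

Nothing so far guarantees that $\Delta$ is small. We show that a solution with large $\Delta$ is useful in another way. Up to the term $R$ and a small error, it expresses $P$ as a stochastic mixture of a rescaled copy of $P$. The rescaled copy is again admissible, and mixing it loses an amount of information proportional to $\Delta_c+\Delta_r$. By Property~\ref{p:info}, there is little information to lose.

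\subsection{One rescaling step}

Given a feasible point for $P$, use~\eqref{eq:ab} to define
\[
S=(I+\delta Y)D_\alpha^{-1},\qquad S'=D_\beta^{-1}(I+\delta X),\qquad\hat P=D_\alpha PD_\beta/\kappa .
\]
The matrix $S$ is column-stochastic, and $S'$ is row-stochastic.

\begin{lemma}\label{l:step}
We have
\begin{equation}\label{eq:step}
P=S\hat PS'+\frac{\delta}{\kappa}R+E\qquad\text{with }0\le E\le2\delta^2P .
\end{equation}
In particular, $\hat P$ is admissible. Moreover,
\begin{equation}\label{eq:gain}
\Phi(\hat P)-\Phi(S\hat PS')\ge\frac{\delta}{16}(\Delta_c+\Delta_r).
\end{equation}
\end{lemma}
\begin{proof}
Let $F=P-PX-YP-R$, so that $0\le F\le\delta P$. Expanding the product gives
\[
\kappa P=(I+\delta Y)P(I+\delta X)+\delta R+\delta F+\delta^2(P-YPX).
\]
Since $PX\le P$ and $YP\le P$, we have $0\le YPX\le P$. This proves~\eqref{eq:step}. Also, $\|\hat P\|=\|S\hat PS'\|\le\|P\|$.

For~\eqref{eq:gain}, let $c_j$ be the columns of $D_\alpha P$, and write $\bar c_j=c_j/\|c_j\|$. Column $l$ of $\kappa\hat PS'$ is $v_l=c_l+\delta\sum_jX_{jl}c_j$. Write $\bar v_l=v_l/\|v_l\|$. The matrices $\hat P$ and $\hat PS'$ have the same row sums, so
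\begin{align*}
\kappa\big(\Phi(\hat P)-\Phi(\hat PS')\big)
&=\sum_l\Big(\Hh(v_l)-\Hh(c_l)-\delta\sum_jX_{jl}\Hh(c_j)\Big)\\
&=\sum_l\Big(\|c_l\|\KL(\bar c_l\|\bar v_l)+\delta\sum_jX_{jl}\|c_j\|\KL(\bar c_j\|\bar v_l)\Big).
\end{align*}
The inequality $PX\le P$ implies $\|c_l\|\ge\sum_jX_{jl}\|c_j\|$. By Pinsker's inequality, the last expression is therefore at least
\[
\frac\delta2\sum_{j,l}X_{jl}\|c_j\|\Big(\|\bar c_l-\bar v_l\|^2+\|\bar c_j-\bar v_l\|^2\Big)
\ge\frac\delta4\sum_{j,l}X_{jl}\|c_j\|\,d_c(j,l)^2\ge\frac\delta4\Delta_c .
\]
Since $\Phi(S\hat PS')\le\Phi(\hat PS')$ and $\kappa\le2$, the left side of~\eqref{eq:gain} is at least $\delta\Delta_c/8$. By transposition, it is also at least $\delta\Delta_r/8$. Averaging these bounds proves the claim.
\end{proof}

To control bit sizes, round $\alpha$ and $\beta$ down to multiples of $\delta^2$. The resulting vectors $\tilde\alpha,\tilde\beta$ still have entries at least $1$. The matrix $P^+=D_{\tilde\alpha}PD_{\tilde\beta}/\kappa$ is admissible and satisfies
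\begin{equation}\label{eq:plus}
0\le\hat P-P^+\le2\delta^2\hat P .
\end{equation}

\subsection{The algorithm and its analysis}

Algorithm~\ref{alg} iterates this step. It solves the model afresh for each rescaled matrix, because accuracy in the $\ell_1$ norm is not preserved by rescaling. A superscript $(t)$ refers to iteration $t$.

\begin{algorithm}[ht]
\caption{NMF by successive rescaling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $M,s,k,\eps$ satisfying the standing assumptions.
\ENSURE An NMF with at most $s+3k\Lambda/\eps^6$ factors and error $O(\eps)$.
\STATE $P^{(0)}=M$, $U^{(0)}=I_m$, $V^{(0)}=I_n$.
\FOR{$t=0,\dots,\tau-1$}
\STATE Compute an accurate point for $P^{(t)}$ by Lemma~\ref{l:solve}, and form $\Delta^{(t)},S,S',P^+$.
\STATE $P^{(t+1)}=P^+$, \ $U^{(t+1)}=U^{(t)}S$, \ $V^{(t+1)}=S'V^{(t)}$.
\ENDFOR
\STATE Choose $t^*$ minimizing $\Delta^{(t)}$.
\STATE Round the solution for $P^{(t^*)}$ by Lemma~\ref{l:round}, and keep at most $s$ factors by Property~\ref{p:drop}. Call their sum $L$.
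\STATE Sample factors from the iterations $t<t^*$ by Lemma~\ref{l:sample}. Call their sum $\tilde A$.
\RETURN the factors of $U^{(t^*)}LV^{(t^*)}+\tilde A$.
\end{algorithmic}
\end{algorithm}

The matrices $U^{(t)}$ are column-stochastic and the matrices $V^{(t)}$ are row-stochastic. Multiplication by them preserves the norm of nonnegative matrices and does not increase the norm of any matrix. By~\eqref{eq:step}, \eqref{eq:plus} and induction,
\begin{equation}\label{eq:inv}
M=U^{(t)}P^{(t)}V^{(t)}+A^{(t)}+\mathcal{E}^{(t)},\qquad
A^{(t)}=\frac\delta\kappa\sum_{t'<t}U^{(t')}R^{(t')}V^{(t')},
\end{equation}
where $\mathcal{E}^{(t)}\ge0$ and $\|\mathcal{E}^{(t)}\|\le4\delta^2\tau=4\eps$. In particular, $U^{(t)}P^{(t)}V^{(t)}\le M$ and $A^{(t)}\le M$.

\begin{lemma}\label{l:time}
Whichever feasible points are used in the iterations, $\Delta^{(t^*)}=O(\eps^4)$.
\end{lemma}
\begin{proof}
In iteration $t$, let $b_t=\|P-S\hat PS'\|$ and $b_t'=\|\hat P-P^+\|$. Both differences are nonnegative matrices. Apply Property~\ref{p:info} to $P$, then~\eqref{eq:gain}, and then Property~\ref{p:info} to $\hat P$. This gives
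\[
\Phi(P^{(t)})\le\Phi(P^{(t+1)})-\frac\delta{16}\big(\Delta_c^{(t)}+\Delta_r^{(t)}\big)+\psi(b_t)+\psi(b_t').
\]
Property~\ref{p:info} with $B=P^{(\tau)}$ also gives $\Phi(P^{(\tau)})\le\psi(\|P^{(\tau)}\|)$.

The $2\tau+1$ numbers $b_t$, $b_t'$ and $\|P^{(\tau)}\|$ sum to $1$, so their entropy is at most $\log(2\tau+1)$. Summing over $t$ and using $\Phi(M)\ge0$, we obtain
\[
\frac\delta{16}\sum_{t<\tau}\big(\Delta_c^{(t)}+\Delta_r^{(t)}\big)\le\log(4er)+3\log(2\tau+1)=O(\Lambda),
\]
since $\tau=\Lambda^2/\eps^9$. In addition, $\delta\sum_t\|R^{(t)}\|=\kappa\|A^{(\tau)}\|\le2$. The average of $\Delta^{(t)}$ is therefore $O(\Lambda/(\delta\tau))=O(\eps^4)$.
\end{proof}

It remains to approximate the mass that was extracted along the way.

\begin{lemma}\label{l:sample}
From the accurate points, one can compute in expected polynomial time a sum $\tilde A$ of at most $3k\Lambda/\eps^6$ factors with $\|A^{(t^*)}-\tilde A\|\le18\eps$.
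\end{lemma}
\begin{proof}
If $k=0$, then $A^{(t^*)}=0$. Otherwise, for each pair $\nu=(t,u)$ with $t<t^*$ and $z_u^{(t)}>0$, let
\[
A_\nu=\frac\delta\kappa U^{(t)}Z_u^{(t)}V^{(t)},\qquad
\hat A_\nu=\frac\delta\kappa U^{(t)}u\one^TZ_u^{(t)}V^{(t)},\qquad
\zeta_\nu=\delta z_u^{(t)} .
\]
Each $\hat A_\nu$ is a factor, and $\sum_\nu A_\nu=A^{(t^*)}\le M$. By~\eqref{eq:bud} and~\eqref{eq:inv}, we have $A_\nu\le\zeta_\nu M$ and $\sum_\nu\zeta_\nu\le Tk$. Accuracy gives
\[
\sum_\nu\|A_\nu-\hat A_\nu\|\le4\eps\|A^{(t^*)}\|+\delta^2\tau\le5\eps .
\]

Let $\xi_\nu$ be independent Bernoulli variables with means $p_\nu=\min(1,\zeta_\nu/\eps^2)$, and put $\tilde A=\sum_\nu\xi_\nu\hat A_\nu/p_\nu$. The expected number of factors is at most $Tk/\eps^2=k\Lambda/\eps^6$. Entry $(i,j)$ of $\sum_\nu\xi_\nu A_\nu/p_\nu$ has mean $A^{(t^*)}_{ij}$ and variance at most
\[
\sum_{\nu:\,p_\nu<1}\frac{A_\nu(i,j)^2}{p_\nu}\le\eps^2M_{ij}\sum_\nu A_\nu(i,j)\le\eps^2M_{ij}^2 .
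\]
Hence $\mathbb{E}\|A^{(t^*)}-\tilde A\|\le\eps+5\eps$. By Markov's inequality, both bounds in the statement hold with probability at least $1/3$. They can be checked, so we repeat the sampling until they hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
By Lemmas~\ref{l:round} and~\ref{l:time} and Property~\ref{p:drop}, $\|P^{(t^*)}-L\|=O(\eps)$. Together with~\eqref{eq:inv} and Lemma~\ref{l:sample}, this shows that the output has error $O(\eps)$ and at most $s+3k\Lambda/\eps^6$ factors. If $3k\Lambda/\eps^6\le\eps r$, Property~\ref{p:drop} reduces the number of factors to $r$, at an additional cost of $O(\eps)$.

For the running time, note that $P^{(t)}=\kappa^{-t}D_aMD_b$, where the entries of $a$ and $b$ are multiples of $\delta^{2t}$ and are at least $1$. Since $\|P^{(t)}\|\le1$, these entries are at most $\kappa^t$ divided by the smallest positive entry of $M$. Thus $\langle P^{(t)}\rangle=\poly(\langle M\rangle,\tau)$. The algorithm makes $\tau=K^{O(1)}$ calls to Lemma~\ref{l:solve}, and its other operations take expected time polynomial in the total size of their outputs. For $k=0$, each call solves one linear program of polynomial size.
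\end{proof}

\subsection{Exactly $r$ factors for every $k$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose first that $3k\Lambda/\eps^6\le\eps r$, and use part (b). We have
\[
\eps^{-2}\log^2K\le\poly(k/\eps)+O(\eps^{-2}\log^2\Lambda),\qquad
\eps^{-2}\log^2\Lambda\le\eps^{-4}+\log^4\Lambda\le\eps^{-4}+O(\Lambda).
\]
Since $2^{O(\Lambda)}=\poly(r/\eps)$, the time is $2^{\poly(k/\eps)}\poly(\langle M\rangle)$.

Otherwise $r<3k\Lambda/\eps^7$, which implies $r\le\poly(k/\eps)$. We then ignore the anchors. There are probability vectors $w_l$ and vectors $h_l\ge0$ such that $\sum_{l=1}^rw_lh_l^T$ is at most $M$ and within distance $\eps$ of $M$.

Start from $U=(u_1,\dots,u_r)$ with all columns equal to $M\one$. Solve $\min_{H\ge0}\|M-UH\|$, and stop if the value is at most $6\eps$. If it is larger, duality gives $N\in[-1,1]^{m\times n}$ with $U^TN\le0$ and $\langle N,M\rangle>6\eps$. Then
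\[
\sum_{l,j}h_l(j)\,(w_l-u_l)^TN(:,j)>5\eps .
\]
Since $\sum_l\|h_l\|\le1$, inequality~\eqref{eq:wit} holds with $r$ in place of $k$, with $\gamma=\eps$ and with $N_l=N$. Choose $l$ uniformly, draw a random column $j$, replace $u_l$ by $u_l[N(:,j)]$, and repeat.

Let $D=\eps^{-2}\lceil\log_2(2r/\eps)\rceil$. As long as all previous updates were useful, Lemma~\ref{l:mw} shows that, with probability at least $\eps/(2r^2)$, the next update is useful and is applied to a column with fewer than $D$ updates. At most $rD$ such updates are possible. Hence the procedure stops within $rD$ updates with probability at least $(\eps/(2r^2))^{rD}$. Restarting after $rD$ updates gives expected time $2^{\poly(r/\eps)}\poly(\langle M\rangle)$.
\end{proof}

\section{Hardness with One Missing Anchor}\label{sec:hard}

Suppose that the anchors in~\eqref{eq:one} are given. Without the term $wh^T$, the problem is a linear program. With it, $w$ can vary along the anchor columns and $h$ along the anchor rows, so products of two long vectors of unknowns appear. We use these products to encode bilinear systems. The notation of this section is independent of Sections~\ref{sec:prop}--\ref{sec:algo}.

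\subsection{From bilinear systems to matrices}

Let $q\ge2$ be even. Consider the following system in $x\in[0,1]^p$ and $y\in[0,1]^q$:
\begin{equation}\label{eq:sys}
Lx=\gamma,\qquad y_{2h-1}+y_{2h}\ge1\quad(h\le q/2),\qquad\sum_{i=1}^p\ell_{ij}x_i(y_j+\alpha_{ij})\le\beta_j\quad(j\le q).
\end{equation}
All data are nonnegative rationals, with $\gamma\le L\one$ and $\alpha_{i1}=\alpha_{i2}=0$ for all $i$. Let $L_a$ be row $a$ of $L$, and let $\ell_j=(\ell_{ij})_i$. Put
\[
r=p+1+q,\qquad\omega=\big(1+\max_{i,j}\alpha_{ij}\big)\max\big\{1,\ \max_a\|L_a\|,\ \max_j\|\ell_j\|\big\},
\]
\[
f=\omega(\one-e_1-e_2),\qquad f_j=\beta_je_j+\omega(\one-e_j),\qquad g_h=e_{2h-1}+e_{2h}.
\]
Let $\mathcal{G}$ be the group of block upper triangular matrices with diagonal blocks $I_p$, $1$ and $I_q$. Its elements can be parametrized by arbitrary real $x\in\mathbb{R}^p$, $y\in\mathbb{R}^q$ and $E\in\mathbb{R}^{p\times q}$:
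\[
G=\begin{pmatrix}I&x&-E-xy^T\\0&1&-y^T\\0&0&I\end{pmatrix},\qquad
G^{-1}=\begin{pmatrix}I&-x&E\\0&1&y^T\\0&0&I\end{pmatrix}.
\]
We define $M=W^0H^0$ by listing the rows of $W^0$ and the columns of $H^0$. Each type occurs once for every value of its indices. Type C5 occurs only when $\alpha_{ij}>0$.
\[
\begin{array}{c|l|l}
&\text{row of }W^0&\text{row of }W^0G\\\hline
\text{R1}&(e_i^T,\ 0,\ \omega\one^T)&(e_i^T,\ x_i,\ \omega\one^T-E(i,:)-x_iy^T)\\
\text{R2}&(0,\ 1,\ \one^T)&(0,\ 1,\ \one^T-y^T)\\
\text{R3}&(0,\ 0,\ e_j^T)&(0,\ 0,\ e_j^T)\\
\text{R4}&(L_a,\ -\gamma_a,\ f^T)&(L_a,\ L_ax-\gamma_a,\ f^T-L_aE-(L_ax-\gamma_a)y^T)\\
\text{R5}&(\ell_j^T,\ 0,\ f_j^T)&(\ell_j^T,\ \ell_j^Tx,\ f_j^T-\ell_j^TE-(\ell_j^Tx)y^T)
\end{array}
\]
\[
\begin{array}{c|l|l}
&\text{column of }H^0&\text{column of }G^{-1}H^0\\\hline
\text{C1}&(e_i;\ 0;\ 0)&(e_i;\ 0;\ 0)\\
\text{C2}&(\one;\ 1;\ 0)&(\one-x;\ 1;\ 0)\\
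\text{C3}&(0;\ 0;\ e_j)&(E(:,j);\ y_j;\ e_j)\\
\text{C4}&(0;\ -1;\ g_h)&(x+Eg_h;\ g_h^Ty-1;\ g_h)\\
\text{C5}&(\alpha_{ij}(\one-e_i);\ \alpha_{ij};\ e_j)&(\alpha_{ij}(\one-e_i-x)+E(:,j);\ \alpha_{ij}+y_j;\ e_j)
\end{array}
\]

The matrix $M$ is nonnegative. Indeed, a negative summand occurs in only three blocks:
\begin{itemize}
\item In R2$\times$C4, the entry is $1$.
\item In R4$\times$C2, the entry is $L_a\one-\gamma_a\ge0$.
\item In R4$\times$C5, we have $j\ge3$, so the entry is at least $\omega-\gamma_a\alpha_{ij}\ge0$.
\end{itemize}
Let $\mathcal{I}$ consist of the rows R1--R3, and let $\mathcal{J}$ consist of the columns C1--C3. The matrices $W^0(\mathcal{I},:)$ and $H^0(:,\mathcal{J})$ belong to $\mathcal{G}$, and hence so does their product $Q=M(\mathcal{I},\mathcal{J})$. In particular, $M$ has rank $r$. Let $\K_1$ consist of the columns C1, and let $\K_2$ consist of the rows R3.

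\begin{lemma}\label{l:enc}
System~\eqref{eq:sys} is feasible if and only if $W^0G\ge0$ and $G^{-1}H^0\ge0$ for some $G\in\mathcal{G}$. In that case, \eqref{eq:one} holds.
\end{lemma}
\begin{proof}
Given a solution, take $E_{ij}=\alpha_{ij}x_i$. Every entry in the right-hand columns of the two tables is then nonnegative, by~\eqref{eq:sys} and the choice of $\omega$. For R4, we use that the first two columns of $E$ vanish.

Conversely, assume nonnegativity. Types R1, R2, C2 and C3 give $x\in[0,1]^p$, $y\in[0,1]^q$ and $E\ge0$. Type C4 gives $y_{2h-1}+y_{2h}\ge1$, and C5 gives $E_{ij}\ge\alpha_{ij}x_i$. Type R4 gives $L_ax-\gamma_a\ge0$ and
\[
(L_ax-\gamma_a)(y_1+y_2)\le-L_aEg_1\le0,
\]
so $L_ax=\gamma_a$. Type R5 gives $\ell_j^TE(:,j)+(\ell_j^Tx)y_j\le\beta_j$, which implies the last constraint in~\eqref{eq:sys}.

Finally, types C1 and R3 show that the first $p$ columns of $W^0G$ are $M(:,\K_1)$, and that the last $q$ rows of $G^{-1}H^0$ are $M(\K_2,:)$. This is a decomposition~\eqref{eq:one}.
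\end{proof}

The next lemma shows that all factorizations, including approximate ones, arise in this way. Its first step is the standard fooling-set argument for triangular submatrices.

\begin{lemma}\label{l:rigid}
Let $\nu\ge2$ bound $m$, $n$ and the absolute values of the entries of $W^0$, $H^0$ and $M$. Suppose that $W,H\ge0$ have inner dimension $r$, and that all entries of $M-WH$ are at most $\zeta<1/(8\nu^3)$ in absolute value. Then, for some $G\in\mathcal{G}$, all entries of $W^0G$ and $G^{-1}H^0$ are at least $-\nu^{O(1)}\zeta$.
\end{lemma}
\begin{proof}
Number the rows in $\mathcal{I}$ and the columns in $\mathcal{J}$ from $1$ to $r$, in the order of the tables. For each $i\le r$, choose $l(i)$ with $W_{i,l(i)}H_{l(i),i}\ge1/(2r)$. This is possible because $Q_{ii}=1$. If $l(i)=l(i')=l$ with $i<i'$, then $Q_{i'i}=0$ gives
\[
\frac1{4r^2}\le(W_{i'l}H_{li})(W_{il}H_{li'})\le2\nu\zeta,
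\]
a contradiction. After permuting and scaling the factors, we may therefore assume that $H_{ii}=1$ and $W_{ii}\ge1/(2r)$ for all $i\le r$. By nonnegativity, all entries of $W$ and $H$ are then at most $4\nu^2$. Moreover, $H_{ii'}\le2r\zeta$ whenever $Q_{ii'}=0$.

Set these last entries of $H(:,\mathcal{J})$ to zero. The result is a matrix $B\in\mathcal{G}$. Put $G=H^0(:,\mathcal{J})B^{-1}\in\mathcal{G}$. The inverse of any $C\in\mathcal{G}$ is $I-(C-I)+(C-I)^2$, so all the inverses below have entries bounded by $\nu^{O(1)}$. Writing $\approx$ for equality up to entrywise error $\nu^{O(1)}\zeta$, we have
\[
\hat W:=W^0G=M(:,\mathcal{J})B^{-1}\approx WH(:,\mathcal{J})B^{-1}\approx W .
\]
The matrix $\hat W(\mathcal{I},:)$ lies in $\mathcal{G}$, and
\[
G^{-1}H^0=\hat W(\mathcal{I},:)^{-1}M(\mathcal{I},:)\approx\hat W(\mathcal{I},:)^{-1}W(\mathcal{I},:)H\approx H .\qedhere
\]
\end{proof}

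Taking $\zeta=0$, we conclude that three statements are equivalent: system~\eqref{eq:sys} is feasible, \eqref{eq:one} holds, and $M$ has an exact NMF with $r$ factors.

\subsection{Exact and approximate factorization}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Membership in $\exists\mathbb{R}$ is immediate. For hardness, we use the following $\exists\mathbb{R}$-complete problem~\cite{AAM}: decide whether equations of the forms $v_i=1$, $v_i+v_j=v_l$ and $v_iv_j=1$ have a common solution with all $v_i\in[1/2,2]$.

For each $v_i$, introduce two coordinates $u_i,\bar u_i$ of $x$ with $u_i+\bar u_i=1$, and substitute $v_i=2u_i+\bar u_i/2$. Then $2-v_i=3\bar u_i/2$. The equations $v_i=1$ and $v_i+v_j+(2-v_l)=2$ have the form required for $Lx=\gamma$.

Let $(y_1,y_2)$ be a dummy pair with all data equal to zero. For each equation $v_iv_j=1$, introduce two further pairs $(a,a')$ and $(b,b')$ of coordinates of $y$. These satisfy $a+a'\ge1$ and $b+b'\ge1$. Impose
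\[
2v_ia\le1,\qquad2a'+v_j\le2,\qquad2b+(2-v_j)\le2,\qquad2v_ib'+(4-2v_i)\le3 .
\]
Each constraint reads $\varphi(v)t+\chi(v)\le\beta$, where $t$ is one coordinate of $y$, and $\varphi>0$ and $\chi\ge0$ are affine functions of one variable $v\in[1/2,2]$. Its left side equals
\[
\varphi(2)\,u\Big(t+\frac{\chi(2)}{\varphi(2)}\Big)+\varphi(\tfrac12)\,\bar u\Big(t+\frac{\chi(1/2)}{\varphi(1/2)}\Big),
\]
so it has the form required in~\eqref{eq:sys}.

The first two constraints give $v_j\le2(1-a')\le2a$, and hence $v_iv_j\le1$. The last two give $v_iv_j\ge2v_ib\ge2v_i(1-b')\ge1$. Conversely, if $v_iv_j=1$, all four hold with $a=b=v_j/2$ and $a'=b'=1-v_j/2$. Thus~\eqref{eq:sys} is feasible exactly when the given equations are, and Lemmas~\ref{l:enc} and~\ref{l:rigid} complete the reduction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
We reduce from positive one-in-three satisfiability, which is NP-complete~\cite{Sch}. The problem is to find $u_i\in\{0,1\}$ such that $u_i+u_j+u_l=1$ for each given triple of distinct indices.

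Let $x$ consist of the coordinates $u_i,\bar u_i$. Let $Lx=\gamma$ consist of the equations for the triples and the equations $u_i+\bar u_i=1$. For each $i$, impose $u_iy_{2i-1}\le0$ and $\bar u_iy_{2i}\le0$. Here all $\alpha_{ij}$ vanish, $\omega=3$, and the entries of $M$ lie in $\{0,\dots,7\}$. A satisfying assignment yields a solution of~\eqref{eq:sys}, and hence a decomposition~\eqref{eq:one}.

Conversely, suppose that $\|M-WH\|\le(mn)^{-C}\|M\|$ for an NMF with $r$ factors. Fix a small absolute constant $\sigma>0$. If $C$ is large enough, Lemma~\ref{l:rigid} gives $G\in\mathcal{G}$ for which all entries in the right-hand columns of the two tables are at least $-\sigma$. In particular, all entries of $E$ are at least $-\sigma$, all coordinates of $x$ are at least $-\sigma$, and $y_{2i-1}+y_{2i}\ge1-\sigma$.

Type R4 gives $L_ax-\gamma_a\ge-\sigma$ and $(L_ax-\gamma_a)(y_1+y_2)\le8\sigma$. Hence $|L_ax-\gamma_a|\le16\sigma$. Type R5 gives $u_iy_{2i-1}\le2\sigma$ and $\bar u_iy_{2i}\le2\sigma$. One of $y_{2i-1},y_{2i}$ is at least $1/3$, so $\min(u_i,\bar u_i)\le6\sigma$. Every $u_i$ is therefore within $O(\sigma)$ of $0$ or $1$. For small $\sigma$, rounding produces a satisfying assignment.
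\end{proof}

\section{Conclusion}

We have studied generalized separable NMF when $k$ factors have neither a pure document nor an anchor word. On such inputs, an NMF with the right number of factors and relative $\ell_1$ error $\eps$ can be found in expected polynomial time for all fixed $k$ and $\eps$. For fixed $\eps$, quasi-polynomial time suffices even when a fraction of order $1/\log r$ of the anchors is missing. One missing anchor already makes the exact problem $\exists\mathbb{R}$-complete, and it excludes a fully polynomial scheme unless $\mathrm{NP}=\mathrm{RP}$.

The algorithmic result has three limitations. It controls the total $\ell_1$ error, so light topics may be lost and the original factors need not be recovered. It tolerates entrywise relative noise, which preserves the zeros of $M$, and it does not cover general additive noise. Its dependence on $\eps$ is too large for direct use, and we have not implemented it. Natural next questions are whether the rescaling process can be made robust to sampling noise, and whether a constant fraction of the anchors can be missing.

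\end{document}
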